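# INCONSISTENCY OF OVERSMOOTHING LOG-GAUSSIAN PRIORS FOR THE INVERSE SCATTERING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian recovery of a refractive index $n_0$ in $\mathbb R^3$ from $N$ noisy samples of its scattering amplitude at one frequency. The prior is $n=e^F$, where $F$ is a Gaussian field of Whittle–Matérn type and integer order $s\ge2$, rescaled by $N^{-\gamma}$ with $3/(4s+14)<\gamma<1/2$. The posterior is consistent if $\ln n_0$ lies in the Cameron–Martin space. We prove that it is inconsistent for *every* $n_0$ with bounded logarithm that fails to lie in $H^\beta$ for some $\beta<s$: along a subsequence, posterior draws exceed a power of $\ln N$ on a ball of fixed radius. For an unscaled prior on a ball, the posterior also blows up along a subsequence, once the deficit of smoothness exceeds an absolute constant. The cause is a resonance phenomenon. The full scattering amplitude of any bounded, compactly supported real contrast is reproduced within $\delta$ by an index $e^F$, with $F$ supported in any prescribed ball and $\|F\|_{H^s}\le C\ln\ln(1/\delta)$.

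**Contents.** 1. Introduction. 2. The statistical problem and main results. 3. Proofs of theorems. Appendix A. Estimates for the scattering problem. Appendix B. Construction of the resonant media. References.

## 1. Introduction

Let $D\subset\mathbb R^3$ be a bounded smooth domain and fix $\kappa>0$. By an *index* we mean a real function $n\in L^\infty(D)$, extended by $1$ outside $D$. Its scattering amplitude $G(n)$ is defined through the solution of

$$\Delta u+\kappa^2nu=0,\qquad u=e^{i\kappa x\cdot\theta}+\frac{e^{i\kappa|x|}}{|x|}G(n)\Big(\frac{x}{|x|},\theta\Big)+o(|x|^{-1}),\tag{1.1}$$

where $\theta\in\mathcal S^2$ and the scattered wave is outgoing. The map $G$ is injective and logarithmically stable on bounded sets of sufficiently smooth indices [SU87, HH01]. We observe $\mathcal D_N=(Y_j,X_j)_{j=1}^N$, where

$$Y_j=G(n_0)(X_j)+\sigma W_j.\tag{1.2}$$

Here $\sigma>0$, the $X_j$ have the uniform law $\mu$ on $\mathcal S^2\times\mathcal S^2$, the $W_j$ are standard Gaussian in $\mathbb C=\mathbb R^2$, and all these variables are independent.

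Furuya, Kow and Wang [FKW24] proved posterior consistency in this model for $n=\Phi(F)$, with $F$ a rescaled Gaussian field as in [MNP21, GN20]. They make two hypotheses: the link $\Phi$ is bounded, and the true $F_0$ belongs to the reproducing kernel Hilbert space (RKHS) of the prior. In practice neither a bound for $n_0$ nor its smoothness is usually known, and both hypotheses look technical. The exponential link is a standard choice [Stu10, Nic23]. In diagonal linear problems, a prior that is too smooth can slow the convergence but does not destroy it [KvdVvZ11]. Similar results hold for Tikhonov regularization under two-sided estimates on the forward map [Nat84, HM18].

We show that the two hypotheses cannot both be removed. With the exponential link and the rescaled Whittle–Matérn priors covered by [FKW24], the posterior is still consistent when $F_0$ is in the RKHS. If the truth has any smaller Sobolev regularity, however slight the deficit, the posterior escapes to infinity along a subsequence (Theorem 2.2). For truths of exact regularity, such as a medium with a jump, it does so along the whole sequence. The failure persists without rescaling, for a stationary field on a ball and a sufficiently large deficit (Theorem 2.3).

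The reason is that there is a wrong explanation of the data which the prior finds cheap. Take a smooth radial medium of height about $\ell^2$, tuned so that the $2\ell+1$ whispering gallery modes of degree $\ell$ are resonant. One very small perturbation couples these modes to the incident waves of low degree. A second, still smaller one splits the resonance in a prescribed way. Together they produce a prescribed scattering matrix (Theorem 2.4 and Corollary 2.5). The logarithm of this medium has $H^s$ norm $O(\ln\ell)$, where $\ell$ is a power of $\ln N$. An approximation of a rough truth that fits the data costs far more.

Examples of Bayesian inconsistency go back to [DF86], and [Vol13] contains one in the context of inverse problems. Those examples pair particular priors with particular truths, whereas here a standard prior fails at every truth below a threshold. The recent adaptive theory of Giordano and Szabó [GS27] assumes a bounded forward map and Hölder stability, neither of which holds here.

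On the scattering side, Ramm [Ram06] proved that the amplitudes for *one* incident direction are dense in $L^2(\mathcal S^2)$. We treat all directions at once, with quantitative bounds. Cloaking and illusion devices are known from [GKLU08, LNC+09], and are based on singular limits or negative materials. Shell potentials that adjust finitely many matrix measurements appear in [WL27]. Three ideas used below are borrowed: the Feshbach reduction (see [SZ07]), the transversality of the eigenspaces of the sphere [CdV88], and the stability scheme of Hähner and Hohage [HH01].

Section 2 states the results and Section 3 proves them from two analytic inputs. Appendix A gives a stability estimate for indices of growing size. Appendix B contains the main construction.

## 2. The statistical problem and main results

### 2.1. Function spaces and notation

Function spaces are over $D$ unless another set is shown, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Constants $C,c>0$ may depend on $n_0$, the model and the prior, but not on the parameters $N,\delta,L,m$.

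Fix an integer $s\ge2$. Let $\Lambda$ be the positive self-adjoint operator on $L^2$ with $\|\Lambda^sg\|_{L^2}=\|g\|_{H^s}$. For $0\le\beta\le s$ the domain of $\Lambda^\beta$ is $H^\beta$ [LM72, Chapter 1]. Put $\pi_m=\mathbb 1_{\{\Lambda\le m\}}$ and $\omega_g(m)=\|g-\pi_mg\|_{L^2}$. Then

$$\omega_g(m)\le m^{-s}\|g\|_{H^s},\qquad\|\pi_mg\|_{L^2}\le Cm\|g\|_{(H^1)^*}.\tag{2.1}$$

If $\omega_g(m)=O(m^{-\alpha})$ with $\alpha\le s$, then $g\in H^\beta$ for all $0\le\beta<\alpha$. The Gagliardo–Nirenberg inequalities give

$$\|e^h\|_{H^s}\le C\|e^h\|_\infty(1+\|h\|_\infty)^{s-1}(1+\|h\|_{H^s}).\tag{2.2}$$

We say that $g$ has *exact regularity* $\beta_0\in(0,s)$ if $\omega_g(m)=m^{-\beta_0+o(1)}$. This holds when the $L^2$ modulus of smoothness of order $s$ of $g$ is comparable to $t^{\beta_0}$. For example, a piecewise smooth function with a jump across a smooth surface has exact regularity $1/2$.

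### 2.2. The priors

**Assumption 2.1.** The measure $\Pi'$ is a centered Gaussian Borel probability measure on $C(\overline D)$, whose RKHS $\mathcal H$ is continuously embedded in $H^s$. The prior $\Pi_N$ is the law of $F=N^{-\gamma}F'$ with $F'\sim\Pi'$, and $n=e^F$ in $D$. One of the following holds.

(I) $\mathcal H\supset H_0^s(B)$ for some ball $B\subset D$, and $\frac3{4s+14}<\gamma<\frac12$.

(II) $D=B$ is a ball, $\mathcal H=H^s$ as a set, and $0\le\gamma<\frac12$.

Consider the Whittle–Matérn field with spectral density $(1+|\xi|^2)^{-s}$. Its restriction to a ball gives (II). Its product with a cutoff equal to $1$ on $B$ gives (I), and the exponent $\gamma=3/(4s+10)$ of [FKW24] is admissible. Every continuous $F_0$ with compact support in $B$ lies in the support of these priors, so the failures below include well-specified models.

The likelihood is continuous in $F$, so Bayes' formula defines the posterior $\Pi_N(\cdot\mid\mathcal D_N)$. Convergence of posterior probabilities always means convergence in probability under (1.2).

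### 2.3. Consistency and blow-up

#### 2.3.1. Rescaled priors

**Theorem 2.2.** *Let Assumption 2.1 hold with $\gamma>0$, and let $n_0=e^{F_0}$ with $F_0\in L^\infty$.*

*(a) If $F_0\in\mathcal H$ and $\gamma>3/(4s+14)$, then for some $c>0$*
$$\Pi_N\big(\|n-n_0\|_\infty\le(\ln N)^{-c}\mid\mathcal D_N\big)\to1.$$

*(b) If $n_0\notin H^\beta$ for some $0<\beta<s$, then there are $c,C>0$ such that, along a subsequence,*
$$\Pi_N\big(n\ge(\ln N)^c\text{ on some ball of radius }c,\ \ \sup n\le(\ln N)^C\mid\mathcal D_N\big)\to1.$$
*If $n_0$ has exact regularity $\beta_0\in(0,s)$, this holds along the whole sequence.*

In (b) the posterior is inconsistent in every $L^p$, in measure, and even for the total mass $\int_Dn$. The threshold $s$ is sharp in the Sobolev scale. We leave open the borderline truths for which $n_0\in\bigcap_{\beta<s}H^\beta$ but $F_0\notin\mathcal H$.

#### 2.3.2. Unscaled priors

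**Theorem 2.3.** *There is an absolute constant $s_*$ with the following property. Let Assumption 2.1 (II) hold with $\gamma=0$, and let $n_0=e^{F_0}$ with $F_0\in L^\infty$. If $n_0\notin H^\beta$ for some $0<\beta<s-s_*$, then along a subsequence*
$$\Pi'\big(\sup n>(\ln N)^{1/52}\mid\mathcal D_N\big)\to1.$$
*If $n_0$ has exact regularity $\beta_0\in(0,s-s_*)$, this holds along the whole sequence.*

Some gap $s_*$ is necessary. Draws from $\Pi'$ have only regularity $s-3/2$, and the posterior is consistent at almost all of them by Doob's theorem. Our value of $s_*$ is large and has not been optimized. Both theorems are asymptotic and make no claim about moderate sample sizes.

### 2.4. Media with prescribed scattering amplitude

**Theorem 2.4.** *Let $n_0$ be any index, $B\subset D$ any ball, and $s\ge2$ an integer. For all small $\delta>0$ there is a real $F\in C_c^\infty(B)$ with*
$$\|G(e^F)-G(n_0)\|_\mu\le\delta,\qquad\|F\|_{H^s}\le C\ln\ln(1/\delta).$$
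*If $n_0\ne1$ on a subset of $D\setminus B$ of positive measure, the order $\ln\ln(1/\delta)$ is optimal.*

Since $D$ may be enlarged, $B$ can be arbitrarily small and far from the true scatterer. The construction also shows that reciprocity and conservation of energy are the only closed constraints on the data.

**Corollary 2.5.** *For any ball $B$, the closure of $\{G(e^F):F\in C_c^\infty(B)\text{ real}\}$ in $L^2(\mu)$ consists exactly of the $g$ such that $g(\theta',\theta)=g(-\theta,-\theta')$ and $I+\frac{i\kappa}{2\pi}\mathrm{Op}(g)$ is unitary on $L^2(\mathcal S^2)$. Here $\mathrm{Op}(g)$ is the integral operator with kernel $g$ with respect to surface measure.*

## 3. Proofs of theorems

We put the origin at the center of $B$. A translation multiplies all amplitudes by one unimodular factor, which affects none of the statements. We use the notation and results of the appendices, and set

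$$L(\delta)=\Big\lceil\frac{3\ln(1/\delta)}{\ln\ln(1/\delta)}\Big\rceil,\qquad m_N=\lfloor(\ln N)^{1/51}\rfloor.$$

For $L=L(\delta)$ we have $L^{-L/2}=o(\delta)$ and $e^{CL}=\delta^{-o(1)}$.

*Proof of Theorem 2.4.* Apply Proposition B.1 in case (I), with $K_*=\mathcal K_t(V_0)$, $z=0$ and $L=L(\delta)$. By (A.4) and (A.5) we obtain $F\in H_0^s(B)$ with error at most $\delta/2$ and norm at most $C\ln L$. Approximate it in $H^s$ by an element of $C_c^\infty(B)$.

For optimality, suppose $e^F\le m=\lfloor(\ln(1/\delta))^{1/50}\rfloor$. Proposition A.3 gives $\|e^F-n_0\|_{(H^1)^*}\le Cm^{-3}$. This is false for small $\delta$, as one sees by testing against a fixed $\varphi\in C_c^\infty(D\setminus\overline B)$ with $\int(n_0-1)\varphi\ne0$. Hence $C\|F\|_{H^s}\ge\sup F>\ln m$. □

*Proof of Corollary 2.5.* The two conditions hold for every real index [CK19, Chapter 8] and are closed.

Conversely, such a $g$ corresponds through (A.4) to a symmetric Hilbert–Schmidt matrix $K$ with $I+2iK$ unitary. The real and imaginary parts of $K$ commute. Hence $K=\sum z_je_je_j^T$, with real orthonormal $e_j$ and $|1+2iz_j|=1$. The map $\lambda\mapsto\lambda/(1-(i-t)\lambda)$ sends $\mathbb R$ onto this circle with one point removed. So $K$ is a limit of matrices $\mathcal C(K_*)$, with $K_*$ real, symmetric and of finite rank. By (A.5) we may take $K_*$ to have finitely many nonzero entries. Proposition B.1, case (I), applies to such $K_*$. □

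For the statistical results we use four facts about a centered Gaussian measure $\Pi$ with RKHS norm $|\cdot|$.

* **Shifts.** By the Cameron–Martin formula, $\Pi(h+\mathcal E)\ge e^{-|h|^2/2}\Pi(\mathcal E)$ for symmetric Borel sets $\mathcal E$. By the same formula and Cauchy–Schwarz, $\Pi(\mathcal E-h)^2\le e^{|h|^2}\Pi(\mathcal E)$ for all Borel sets.
* **Borell's inequality.** If $\Pi(\mathcal E)\ge e^{-b}$ with $b\ge1$, then $\Pi(\mathcal E+\{|h|\le C\sqrt b\})\ge1-e^{-3b}$. For these two facts see [GN21, Section 2.6].
* **Correlation.** For closed symmetric convex sets, $\Pi(\mathcal E\cap\mathcal E')\ge\Pi(\mathcal E)\Pi(\mathcal E')$ [Roy14].
* **Small balls.** If the RKHS unit ball has metric entropy $O(\eta^{-\alpha})$ in a norm, with $\alpha<2$, then $-\ln\Pi(\|F\|\le\eta)=O(\eta^{-2\alpha/(2-\alpha)})$ [LL99, Theorem 1.2].

The unit ball of $H^s$ has entropy exponent $3/s$ in $L^\infty$ and $3/(s+2)$ in $(H^2)^*$. Therefore

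$$-\ln\Pi'(\|F\|_\infty\le\eta)\le C\eta^{-\frac6{2s-3}},\qquad-\ln\Pi'(\|F\|_{(H^2)^*}\le\eta)\le C\eta^{-\frac6{2s+1}}.\tag{3.1}$$

Let $\mathcal E_\delta=\{F:\|G(e^F)-G(n_0)\|_\mu\le\delta\}$. The point of the next lemma is that (ii) and (iii) need no smoothness of $n_0$.

**Lemma 3.1.** *Under Assumption 2.1 there are $\delta_N$ with $N\delta_N^2=o(b_N)$ and $\Pi_N(\mathcal E_{\delta_N})\ge e^{-b_N}$ for large $N$, where*

*(i) $b_N=CN^{2\gamma}$ in the setting of Theorem 2.2 (a);*

*(ii) $b_N=CN^{2\gamma}(\ln\ln N)^2$ if $\gamma>0$;*

*(iii) $b_N=(\ln N)^{A_0}$ if $\gamma=0$, with an absolute constant $A_0\ge1$.*

*Proof.* First let $\gamma>3/(4s+14)$, and take $\delta_N=N^{\gamma-1/2}/\ln N$. For (i) put $F_1=F_0$. For (ii) take $F_1\in H_0^s(B)$ from Proposition B.1, case (I), as in the proof of Theorem 2.4. Then $\|F_1\|_{\mathcal H}\le C\ln\ln N$, since the inclusion $H_0^s(B)\subset\mathcal H$ is continuous by the closed graph theorem. In both cases $F_1\in\mathcal E_{\delta_N/2}$, and $V_1=\kappa^2(e^{F_1}-1)$ satisfies
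$$\mathfrak m(V_1)+\|e^{F_1}\|_{H^2}\le N^{o(1)}.$$

Let $\eta=N^{\gamma-1/2-\varepsilon}$ with a small fixed $\varepsilon>0$. Suppose that $\|z\|_{(H^2)^*}\le\eta$ and $\|z\|_\infty\le\eta^{1/2}$. Since $H^2$ is an algebra,
$$\|e^{F_1+z}-e^{F_1}\|_{(H^2)^*}\le C\|e^{F_1}\|_{H^2}\big(\|z\|_{(H^2)^*}+\|z\|_\infty^2\big)\le N^{o(1)}\eta.$$
Lemma A.1 then gives $F_1+z\in\mathcal E_{\delta_N}$. By the shift and correlation inequalities and (3.1),
$$-\ln\Pi_N(\mathcal E_{\delta_N})\le N^{2\gamma}\|F_1\|_{\mathcal H}^2+C(N^\gamma\eta)^{-\frac6{2s+1}}+C(N^\gamma\eta^{1/2})^{-\frac6{2s-3}}.$$
For small $\varepsilon$ the last two terms are $o(N^{2\gamma})$, because $\gamma>\frac3{4s+14}$ and $\gamma>\frac3{8s+6}$ respectively. The second inequality follows from the first since $s\ge2$.

Now let (II) hold, with any $0\le\gamma<1/2$. Take $\delta_N=1/N$, $L=L(\delta_N)\le\ln N$, and the family $F_M$ of Proposition B.1, case (II), with $K_*=\mathcal K_t(V_0)$. By Fubini's theorem, the average over $M\in\mathcal B$ of $\Pi_N(\mathcal E_{\delta_N}-F_M)$ is at least $e^{-L^6}\Pi'(\|z\|_\infty\le\epsilon^4)$, where $\epsilon=L^{-C_1s}$. The second shift inequality and (3.1) give
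$$-\ln\Pi_N(\mathcal E_{\delta_N})\le CN^{2\gamma}(\ln L)^2+2L^6+CL^{24C_1s/(2s-3)}.$$
Since $s/(2s-3)\le2$, this proves (ii) under (II), and (iii) with $A_0=48C_1+7$. □

**Lemma 3.2.** *In each case of Lemma 3.1, the posterior probability that both of the following hold tends to $1$:*

$$F=h+z\ \text{ with }\ \|h\|_{H^s}\le CN^{-\gamma}b_N^{1/2},\quad\|z\|_\infty\le CN^{-\gamma}b_N^{-(2s-3)/6};\tag{3.2}$$

$$\sup n>m_N\quad\text{or}\quad\|G(n)-G(n_0)\|_\mu\le\exp(-m_N^{50}).\tag{3.3}$$

*Proof.* Let $R_N(F)$ be the likelihood ratio of $e^F$ to $n_0$. For $F\in\mathcal E_{\delta_N}$,
$$\mathbb E|\ln R_N(F)|\le\frac{N\delta_N^2}{2\sigma^2}+\frac{\sqrt N\delta_N}\sigma=o(b_N).$$
By the inequalities of Jensen and Markov, $\int R_N\,d\Pi_N\ge e^{-2b_N}$ with probability tending to $1$. Since $\mathbb ER_N=1$, sets of prior mass at most $e^{-3b_N}$ have vanishing posterior mass. Borell's inequality and (3.1) now give (3.2).

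Put $\varrho_N=\exp(-m_N^{50})=N^{-o(1)}$, and suppose that $n$ violates (3.3). Expand $G(n)-G(n_0)$ in the orthonormal basis $e_{ab}=4\pi\phi_b(\theta')\phi_a(\theta)$ of $L^2(\mu)$. By (A.6), the terms with $\max(|a|,|b|)>\ln N$ have total norm $O(1/N)$. So one of the other $O((\ln N)^4)$ coefficients has modulus at least $2\varrho_N(\ln N)^{-3}$.

Let $T_N$ be the test that rejects when
$$\max_{|a|,|b|\le\ln N}\Big|\frac1N\sum_j\big(Y_j-G(n_0)(X_j)\big)e_{ab}(X_j)\Big|>\varrho_N(\ln N)^{-3}.$$
We have $|e_{ab}|\le2\ln N+1$. By (A.6), the summands are therefore sub-Gaussian with parameter $N^{o(1)}$, under $n_0$ and uniformly under such $n$. Both error probabilities are at most $\exp(-N^{1-o(1)})$, which is below $e^{-3b_N}$ because $\gamma<1/2$. Hence $T_N\to0$ in probability, and
$$\mathbb E\Big[(1-T_N)\int_{\{(3.3)\text{ fails}\}}R_N\,d\Pi_N\Big]\le e^{-3b_N}.$$
This proves (3.3). □

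For $0<\alpha\le s$, call an integer $m$ *$\alpha$-rough* if
$$\omega_{n_0}(m)>(1+1/m)\,\omega_{n_0}(m^2)+m^{-\alpha}.$$

**Lemma 3.3.** *(i) If $n_0\notin H^\beta$ for some $0<\beta<\alpha$, infinitely many $m$ are $\alpha$-rough. If $n_0$ has exact regularity $\beta_0<\alpha$, all large $m$ are.*

*(ii) If $m$ is large and $\alpha$-rough, $|n|\le m$ and $\|G(n)-G(n_0)\|_\mu\le\exp(-m^{50})$, then $\omega_n(m)>m^{-\alpha}/3$.*

*Proof.* Suppose that no large $m$ is $\alpha$-rough, and iterate the reverse inequality along $m,m^2,m^4,\dots$. Since $\omega_{n_0}\to0$ and $\prod_j(1+m^{-2^j})\le2$, we get $\omega_{n_0}(m)=O(m^{-\alpha})$. Thus $n_0\in H^\beta$. The second assertion of (i) is immediate.

For (ii), Proposition A.3 and (2.1) give
$$\|\pi_{m^2}(n-n_0)\|_{L^2}\le Cm^{-2}\|n-n_0\|_{L^2}+Cm^2e^{-2m}.$$
Absorbing the low frequencies into the left side, we find
$$\|\pi_{m^2}(n-n_0)\|_{L^2}\le m^{-1}\big(\omega_{n_0}(m^2)+\omega_n(m)\big)+e^{-m}.\tag{3.4}$$
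This step does not use roughness. Consequently
$$\omega_{n_0}(m)\le\omega_{n_0}(m^2)+\omega_n(m)+\|\pi_{m^2}(n-n_0)\|_{L^2}\le(1+1/m)\,\omega_{n_0}(m^2)+2\omega_n(m)+e^{-m},$$
and (ii) follows. □

*Proof of Theorem 2.2.* Write $m=m_N$. It suffices to consider $F$ satisfying (3.2) and (3.3).

(a) Here $\|h\|_{H^s}\le C$ and $\|z\|_\infty\le N^{-\gamma}$. Thus $n\le m$, and (3.4) holds. By (2.1) and (2.2), $\omega_n(m)+\omega_{n_0}(m)\le Cm^{-s}$. Hence $\|e^h-n_0\|_{L^2}\le Cm^{-s}$. Interpolation with the $H^s$ bound gives $\|n-n_0\|_\infty\le Cm^{3/2-s}$.

(b) Now $\|h\|_{H^s}\le C\ln m$ and $\|z\|_\infty\le N^{-\gamma}$, which gives the upper bound on $n$. Fix $\alpha\in(\beta,s)$, taking $\alpha>\beta_0$ in the case of exact regularity. Put $a=\min\{1,(s-\alpha)/2\}$.

The sequence $m_N$ takes every large integer value. By Lemma 3.3 (i), it is therefore enough to treat those $N$ for which $m$ is $\alpha$-rough. If $\sup n\le m^a$, then (2.1) and (2.2) give
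$$\omega_n(m)\le Cm^{a-s}(\ln m)^s+CmN^{-\gamma}\le m^{-\alpha}/3.$$
This contradicts (3.3) and Lemma 3.3 (ii). So $\sup F>a\ln m$. Since $\|h\|_{C^{1/2}}\le C\ln m$ and $D$ is smooth, $F\ge\frac a2\ln m$ on a ball in $D$ whose radius does not depend on $N$. □

*Proof of Theorem 2.3.* Put $s_*=26A_0+2$ and $\alpha=s-s_*>0$. As above, assume that $m=m_N$ is $\alpha$-rough and that (3.2) and (3.3) hold. Then $\|h\|_{H^s}\le m^{26A_0}$ and $\|z\|_\infty\le m^{-s-2}$. Suppose that $\sup n\le m$. Proposition A.3 gives
$$\|n-n_0\|_{(H^1)^*}\le Cm^{-3}.\tag{3.5}$$

We claim that $\lambda:=\|h\|_\infty\le2\ln m$. Otherwise $\min h=-\lambda$, because $h\le\ln m+1$. Interpolating between $L^\infty$ and $C^{s-3/2}\supset H^s$, with $\theta=1/(s-3/2)$, we get
$$\|\nabla h\|_\infty\le C\lambda^{1-\theta}m^{26A_0\theta}\le C\lambda m.$$
So $n\le2/m$ on a ball of radius $c/m$ in $D$, whereas $n_0\ge c$. Testing against a bump on that ball gives $\|n-n_0\|_{(H^1)^*}\ge cm^{-5/2}$, contrary to (3.5). This proves the claim.

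Now (2.2) gives $\|e^h\|_{H^s}=o(m^{s_*})$, and hence $\omega_n(m)\le m^{-\alpha}/3$. This contradicts Lemma 3.3 (ii). Therefore $\sup n>m_N$. □

## Appendix A. Estimates for the scattering problem

Let $B=B_\rho\subset D\subset B_R$, and write $V=\kappa^2(n-1)$ and $V_0=\kappa^2(n_0-1)$. Let $(\phi_a)$ be a real orthonormal basis of spherical harmonics, and let $|a|$ be the degree of $\phi_a$. With the spherical Bessel functions $j_k,y_k$, put
$$J_a(r\theta)=\sqrt\kappa\,j_{|a|}(\kappa r)\phi_a(\theta),\qquad d_k(r)=\frac{(\kappa r)^k}{(2k+1)!!}.$$
We have $|j_k(\kappa r)|\le d_k(r)$. Moreover, locally uniformly in $r>0$,
$$j_k(\kappa r)=d_k(r)\big(1+O(1/k)\big),\qquad y_k(\kappa r)=-\frac{1+O(1/k)}{(2k+1)\kappa r\,d_k(r)},\tag{A.1}$$
with the corresponding formulas for the first derivatives [CK19, Section 2.4].

For $t\in\mathbb C$ put $g_k=tj_k-y_k$. Let $\Gamma_t$ be the operator with kernel
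$$\frac{\cos\kappa|x-y|+t\sin\kappa|x-y|}{4\pi|x-y|}=\kappa\sum_aj_{|a|}(\kappa r_<)\,g_{|a|}(\kappa r_>)\,\phi_a(\hat x)\phi_a(\hat y),\tag{A.2}$$
where $r_<$ and $r_>$ are the smaller and larger of $|x|,|y|$. Define $\mathcal J:\ell^2\to L^2$ by $\mathcal J\alpha=\sum\alpha_aJ_a$. Then $\Gamma_t=\Gamma_0+t\mathcal J\mathcal J^*$, and $\Gamma_i$ is the outgoing resolvent. When $I-\Gamma_tV$ is invertible on $L^2$, set
$$\mathcal K_t(V)=\mathcal J^*V(I-\Gamma_tV)^{-1}\mathcal J.$$

If $u=w+\Gamma_tVu$ and $u'=w'+\Gamma_tV'u'$, the symmetry of the kernel gives
$$\int(V-V')uu'=\int Vuw'-\int V'u'w.\tag{A.3}$$
In particular $\mathcal K_t(V)$ is a symmetric matrix. For real $V$ the operator $I-\Gamma_iV$ is always invertible [CK19, Chapter 8]. The expansion of plane waves in the $J_a$ gives
$$G(n)=\frac{4\pi}\kappa\sum_{a,b}i^{|a|-|b|}\mathcal K_i(V)_{ab}\,\phi_b(\theta')\phi_a(\theta),\qquad\|G(n)-G(n')\|_\mu=\frac1\kappa\|\mathcal K_i(V)-\mathcal K_i(V')\|_{\rm HS}.\tag{A.4}$$

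From now on fix $t\in[0,1]$ such that $I-\Gamma_tV_0$ is invertible and $g_k(\kappa\rho)\ne0$ for all $k$. By the analytic Fredholm theorem, this excludes only countably many $t$. The matrices $\mathcal K_t(V)$ are then real.

From $\Gamma_i=\Gamma_t+(i-t)\mathcal J\mathcal J^*$ we get $\mathcal K_i=\mathcal K_t(I+(i-t)\mathcal K_i)$. Define $\mathcal C(K)=(I-(i-t)K)^{-1}K$. Then, for real symmetric $K,K'$,
$$\mathcal K_i(V)=\mathcal C(\mathcal K_t(V)),\qquad\|\mathcal C(K)-\mathcal C(K')\|_{\rm HS}\le2\|K-K'\|_{\rm HS}.\tag{A.5}$$
Indeed, the difference equals $(I-(i-t)K)^{-1}(K-K')(I-(i-t)K')^{-1}$, and $|1-(i-t)\lambda|^2\ge1/2$ for real $\lambda$.

Put $\mathfrak m(V)=(1+\|V\|_\infty)(1+\|(I-\Gamma_tV)^{-1}\|)$, so that $|\mathcal K_t(V)_{ab}|\le\mathfrak m(V)\|J_a\|_{L^2}\|J_b\|_{L^2}$.

**Lemma A.1.** *If $\mathfrak m(V)\|V-V'\|_\infty\le c$, then $\mathfrak m(V')\le4\mathfrak m(V)$. Whenever both quantities are finite,*
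$$\|\mathcal K_t(V)-\mathcal K_t(V')\|_{\rm HS}\le C\,\mathfrak m(V)\,\mathfrak m(V')\,\|V-V'\|_{(H^2)^*}.$$

*Proof.* The first claim follows from a Neumann series. Since $\Gamma_t:L^2\to H^2$ is bounded, the field $u_a=(I-\Gamma_tV)^{-1}J_a$ satisfies $\|u_a\|_{H^2}\le C\mathfrak m(V)\|J_a\|_{H^2}$. By (A.3), the entries of the difference are $\int(V-V')u_au_b'$. It remains to use that $H^2$ is an algebra and that $\sum_a\|J_a\|_{H^2}^2<\infty$. □

**Lemma A.2.** *If $m$ is large and $|n|\le m$, then*
$$\|G(n)\|_\infty\le e^{2m^2},\qquad|\mathcal K_i(V)_{ab}|\le e^{2m^2}d_{|a|}(5R)\,d_{|b|}(5R).\tag{A.6}$$

*Proof.* Let $w$ be an entire solution of $(\Delta+\kappa^2)w=0$, and let $u=w+\Gamma_iVu$. Write $\|u\|=\|u\|_{L^2(D)}$ and $\|w\|=\|w\|_{H^1(B_{4R})}$. It suffices to prove $\|u\|\le e^{m^2}\|w\|$ and apply this to plane waves and to $J_a$.

We use the Carleman estimate $\tau\|e^{\tau x_1}\varphi\|_{L^2}\le C\|e^{\tau x_1}\Delta\varphi\|_{L^2}$ on $B_{4R}$, valid for $\varphi\in H_0^2(B_{4R})$. Apply it to a cutoff of $u$, with $\tau=Cm$. This gives
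$$\|u\|\le e^{Cm}\|u\|_{H^1(B_{4R}\setminus B_{3R})}.$$

Outside $B_R$ we have $u-w=i\sqrt\kappa\sum c_ah^{(1)}_{|a|}(\kappa r)\phi_a$, where $c=\mathcal J^*Vu$. Clearly $|c_a|\le Cm\,d_{|a|}(R)\|u\|$. Also $\int V\bar uu$ is real, so
$$|c|^2=-\operatorname{Im}\int V\bar uw\le Cm\|u\|\|w\|.$$
Use the last bound for degrees at most $L$ and the previous one for the other degrees. By (A.1),
$$\|u\|\le e^{Cm}\Big(\|w\|+(CL)^L\big(m\|u\|\|w\|\big)^{1/2}+Cm2^{-L}\|u\|\Big).$$
Choose $L$ to be a large constant multiple of $m$ and absorb the terms containing $\|u\|$. This yields $\|u\|\le e^{Cm\ln m}\|w\|$. □

The next estimate follows the scheme of [HH01], with the dependence on $\|n\|_\infty$ made explicit.

**Proposition A.3.** *If $m$ is large, $|n|\le m$ and $\|G(n)-G(n_0)\|_\mu\le\exp(-m^{50})$, then*
$$\|n-n_0\|_{(H^1)^*}\le Cm^{-4}\|n-n_0\|_{L^2}+e^{-2m}.$$

*Proof.* Let $|\xi|\le m^{12}$ and $\tau=m^{48}$. Choose null vectors $\zeta,\zeta_0\in\mathbb C^3$ of length $\tau$ with $\zeta+\zeta_0=-i\xi$. Since $\tau\ge Cm$, the equation $\Delta u+\kappa^2nu=0$ has a solution $u=e^{\zeta\cdot x}(1+\psi)$ in $B_{12R}$ with
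$$\tau\|\psi\|_{L^2(B_{12R})}+\|\psi\|_{H^1(B_{12R})}\le Cm$$
[SU87, Häh96]. Let $u_0=e^{\zeta_0\cdot x}(1+\psi_0)$ be the analogous solution for $n_0$. The $L^4$ norms of $\psi$ and $\psi_0$ are at most $Cm\tau^{-1/4}$. Hence
$$\|uu_0-e^{-i\xi\cdot x}\|_{L^2(D)}\le Cm^{-22}.$$

The function $w=u-\Gamma_iVu$ solves the free equation in $B_{12R}$ and has $L^2$ norm at most $e^{C\tau}$ there. By orthogonality and (A.1), $w=\sum\alpha_aJ_a$ with $|\alpha_a|\le e^{C\tau}/d_{|a|}(10R)$. Define $\alpha^0$ from $u_0$ in the same way. By (A.3),
$$\int(V-V_0)uu_0=\sum_{a,b}\alpha_a\alpha_b^0\big(\mathcal K_i(V)-\mathcal K_i(V_0)\big)_{ab}.$$
Use (A.4) for $|a|,|b|\le L=m^{49}$, and (A.6) otherwise. The modulus of the sum is at most
$$e^{C\tau}\big((CL)^{2L+4}e^{-m^{50}}+e^{2m^2}L\,2^{-L}\big)\le e^{-3m}.$$
Thus
$$|\widehat{n-n_0}(\xi)|\le Cm^{-22}\|n-n_0\|_{L^2}+Ce^{-3m}\qquad\text{for }|\xi|\le m^{12}.$$
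Integrate the square over this ball, and use Plancherel's theorem outside it. This gives the asserted bound for the norm in $H^{-1/3}(\mathbb R^3)$. Finally, extension by zero is bounded from $H^1(D)$ to $H^{1/3}(\mathbb R^3)$. □

## Appendix B. Construction of the resonant media

We treat two geometries together. Let $L$ be a large integer, $\ell=L^6$, and $\lambda_k=k(k+1)$.

* **Case (I):** $B\subset D$ is arbitrary. Put $Q=e^L$ and $p=s+4$. Let $\psi(r)$ be smooth and nonincreasing, equal to $1$ on $[0,\rho/2]$ and to $0$ near $\rho$, and concave on $\{\psi\ge1/2\}$.
* **Case (II):** $B=D$. Put $Q=L$, $p=3$ and $\psi=1$.

In case (II) all constants in exponents of $Q$ and $\ell$ are *absolute*. Multiplicative constants are absorbed by taking $L$ large.

**Proposition B.1.** *Let $K_*$ be a real symmetric matrix with $|(K_*)_{ab}|\le C\|J_a\|_{L^2(D)}\|J_b\|_{L^2(D)}$. There is a constant $C_1$, absolute in case (II), such that the following holds for large $L$, with $\epsilon=Q^{-C_1s}$.*

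*There are a Euclidean ball $\mathcal B$ and a continuous family $(F_M)_{M\in\mathcal B}$ of real functions with $\|F_M\|_{H^s}\le C\ln L$. They lie in $H_0^s(B)$ in case (I) and in $H^s(B)$ in case (II). For every real $z\in L^\infty(B)$ with $\|z\|_\infty\le\epsilon^4$, the potentials $V=\kappa^2(e^{F_M+z}-1)\mathbb 1_B$ satisfy $\mathfrak m(V)\le\epsilon^{-3}$ for all $M$, and*
$$\|\mathcal K_t(V)-K_*\|_{\rm HS}\le L^{-L/2}$$
*for all $M$ in a subset of $\mathcal B$ of relative volume at least $e^{-L^6}$.*

On functions $r^{-1}f(r)\phi_a$ with $|a|=k$, define
$$A_kf=-f''+\lambda_kr^{-2}f-\kappa^2f,\qquad f(0)=0,\qquad f'(\rho)+\tau_kf(\rho)=0,$$
where $-\tau_k$ is the logarithmic derivative of $rg_k(\kappa r)$ at $\rho$. By (A.1), $\tau_k=k/\rho+O(1)$. Let $A$ be the resulting self-adjoint direct sum on $L^2(B)$. The Green function of $A_k$ is $\kappa\,r_<j_k(\kappa r_<)\,r_>g_k(\kappa r_>)$. By (A.2), therefore, $A^{-1}=\Gamma_t$ on $L^2(B)$. Uniformly in $k$,
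$$\langle A_kf,f\rangle\ge\tfrac12\|f'\|^2+\lambda_k\|f/r\|^2-C\|f\|^2,\tag{B.1}$$
with norms in $L^2(0,\rho)$.

Let $\mathcal Y_k$ be the space of real spherical harmonics of degree $k$, and $\mathcal P_L=\bigoplus_{k\le L}\mathcal Y_k$. We first make exactly one degree resonant.

**Lemma B.2.** *There are $\vartheta$ with $c\ell^2\le e^\vartheta\le C\ell^2$ and a radial $n_\ell\in C^\infty(\overline B)$ with the following properties.*

*(i) $\|n_\ell-e^{\vartheta\psi}\|_{C^j}\le C_j\ell^{-2}$ for every $j$. In case (I), $n_\ell-1$ and its derivatives up to order $s$ vanish on $\partial B$.*

*(ii) Put $V_\ell=\kappa^2(n_\ell-1)$. The kernel of $\mathcal A=A-V_\ell$ is $r^{-1}f\,\mathcal Y_\ell$, with $f>0$ and $\|f\|=1$. All other eigenvalues of $\mathcal A$ have modulus at least $\ell^{-C}$.*

*Proof. Step 1: a resonance in degree $\ell$.* Let $V^\vartheta=\kappa^2(e^{\vartheta\psi}-1)$. By (B.1), the lowest eigenvalue of $A_\ell-V^\vartheta$ is positive for $e^\vartheta=c\ell^2$. A test function supported in $(\rho/4,\rho/2)$ shows that it is negative for $e^\vartheta=C\ell^2$. Choose $\vartheta$ in between so that it vanishes. The ground state $f_1>0$ then satisfies
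$$f_1''=qf_1,\qquad q=\lambda_\ell r^{-2}-\kappa^2e^{\vartheta\psi}.$$

For large $\ell$, the set $\{q\le0\}$ lies in $\{\psi\ge1/2\}$, where $2\ln r+\vartheta\psi$ is concave. So this set is an interval, on which $f_1$ is concave. To its left $f_1$ is convex and increasing. To its right $f_1$ is convex and decreasing, since $f_1'(\rho)<0$. Thus $f_1$ is unimodal.

Write the second eigenfunction as $gf_1$, with eigenvalue $e_2$. On one of its two nodal intervals, $f_1$ increases toward the node. On that interval $|g|f_1\le\int|g'|f_1$ and $\int g'^2f_1^2=e_2\int g^2f_1^2$. Hence $e_2\ge\rho^{-2}$.

*Step 2: removing the other resonances.* Put $\xi=r(\rho^2-r^2)^p$ and
$$\mathcal D[\tilde q]=-\tfrac12\xi'''+2\tilde q\xi'+\tilde q'\xi,\qquad Z=\mathcal D[q].$$
A term $r^{-2}$ in $\tilde q$ contributes $-4p(\rho^2-r^2)^{p-1}$ to $\mathcal D[\tilde q]$. So $Z$ is smooth on $\overline B$, with $\|Z\|_{C^j}\le C_j\ell^2(\ln\ell)^{j+1}$. In case (I) it vanishes to order $s+1$ at $\rho$.

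Let $e(\nu)$ be an eigenvalue branch of $A_k-V^\vartheta+\nu Z$, with normalized eigenfunction $\varphi$. These eigenvalues are simple. We have $\varphi''=\tilde q\varphi$, where $\tilde q=q+(\lambda_k-\lambda_\ell)r^{-2}+\nu Z-e$. Hence
$$(\varphi^2)'''=4\tilde q(\varphi^2)'+2\tilde q'\varphi^2.$$
Multiply by $\xi$ and integrate by parts. The boundary terms vanish because $p\ge3$ and $\varphi^2=O(r^2)$ at $0$. This gives $\int\mathcal D[\tilde q]\varphi^2=0$, that is,
$$e'(\nu)=\int Z\varphi^2=4p(\lambda_k-\lambda_\ell)\int(\rho^2-r^2)^{p-1}\varphi^2+O(\ell^3|\nu|+|e|).\tag{B.2}$$

Let $0\le\nu\le\nu_0=\ell^{-p-7}$. On this interval each eigenvalue moves by at most $\ell^3\nu_0$. For the ground state in degree $\ell$, (B.2) and Gronwall's inequality give $|e|\le C\ell^3\nu_0^2=C\ell^{-2p-11}$.

Consider now the branches with $k\ne\ell$ that meet $[-\ell^3\nu_0,\ell^3\nu_0]$. By (B.1) there are $O(\ell^2)$ of them, and they satisfy $\|\varphi\|_\infty^2\le2\|\varphi'\|\le C\ell$. So half of the mass of $\varphi^2$ lies in $r\le\rho-c/\ell$. By (B.2), $|e'|\ge\ell^{-p}$ on all of $[0,\nu_0]$. The set of $\nu$ for which one of these branches has $|e|\le\ell^{-2p-10}$ therefore has measure at most $C\nu_0/\ell$. Fix $\nu$ outside this set.

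*Step 3: restoring the exact resonance.* Subtract $\nu'\psi$ from the operator, with $|\nu'|\le1$. By (B.1) and $e^{\vartheta\psi}\le1+e^\vartheta\psi$, the normalized ground state $f$ in degree $\ell$ satisfies
$$c\ell^2\le C+C\ell^2\int\psi f^2.$$
So its eigenvalue has derivative $-\int\psi f^2\le-c$ in $\nu'$, and it vanishes for some $|\nu'|\le C\ell^{-2p-11}$. All other eigenvalues keep modulus at least $\frac12\ell^{-2p-10}$. Take $V_\ell=V^\vartheta-\nu Z+\nu'\psi$. □

Let $\mathsf p$ be the orthogonal projection onto $\mathcal Y_\ell$. Part (i) of the next lemma is a quantitative form of the transversality property in [CdV88].

**Lemma B.3.** *(i) For each symmetric operator $E$ on $\mathcal Y_\ell$ there is $\Theta_E\in\mathcal P_{2\ell}$, linear in $E$, with $\mathsf p\,\Theta_E\,\mathsf p=E$ and $\|\Theta_E\|_{L^2(\mathcal S^2)}\le C\|E\|_{\rm HS}$.*

*(ii) There is $\Theta_0\in\mathcal P_{2\ell}$ with $\|\Theta_0\|_\infty\le\ell^3$ and $\|\mathsf p(\Theta_0\phi)\|_{L^2(\mathcal S^2)}\ge\|\phi\|_{L^2(\mathcal S^2)}$ for all $\phi\in\mathcal P_L$.*

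*Proof.* (i) The kernel of $\mathsf p$ is $\frac{2\ell+1}{4\pi}P_\ell(\theta\cdot\theta')$, where $P_\ell$ is the Legendre polynomial. By the Funk–Hecke formula, the form $\Theta\mapsto\|\mathsf p\Theta\mathsf p\|_{\rm HS}^2$ is diagonal in spherical harmonics. Its eigenvalue on $\mathcal Y_{2j}$ is $\frac{(2\ell+1)^2}{8\pi}\int_{-1}^1P_\ell^2P_{2j}$.

The numbers $c_j=4^{-j}\binom{2j}j$ decrease and satisfy $c_j^2\ge1/(4j+1)$. For $0\le j\le\ell$, Adams' formula [Ada78] gives
$$\int_{-1}^1P_\ell^2P_{2j}=\frac2{2\ell+2j+1}\,\frac{c_j^2\,c_{\ell-j}}{c_{\ell+j}}\ge\frac2{(4\ell+1)^2}.$$
So $\Theta\mapsto\mathsf p\Theta\mathsf p$ is bounded below on $\bigoplus_{j\le\ell}\mathcal Y_{2j}$, uniformly in $\ell$. This space has dimension $(\ell+1)(2\ell+1)$, which is the dimension of the space of symmetric operators on $\mathcal Y_\ell$.

(ii) Choose a maximal family of unit vectors $\eta_j$ with $\operatorname{dist}(\eta_i,\pm\eta_j)\ge1/(3L)$ for $i\ne j$. For each $j$, add a point at distance $1/(9L)$ from $-\eta_j$. This gives $O(L^2)$ points $\theta_j$, which are $1/(2L)$-dense and satisfy $\operatorname{dist}(\theta_i,\pm\theta_j)\ge1/(9L)$ for $i\ne j$. Since $\|\nabla\phi\|_\infty\le L\|\phi\|_\infty$ on $\mathcal P_L$, we have $\max_j|\phi(\theta_j)|\ge\frac12\|\phi\|_\infty$.

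Let $\Theta_0$ be the projection of $\sum_j\delta_{\theta_j}$ onto $\mathcal P_{2\ell}$. Then $\|\Theta_0\|_\infty\le CL^2\ell^2$, and
$$\|\mathsf p(\Theta_0\phi)\|^2=\frac{2\ell+1}{4\pi}\sum_{i,j}\phi(\theta_i)\phi(\theta_j)P_\ell(\theta_i\cdot\theta_j).$$
We use $|P_\ell(\cos\alpha)|\le(\ell\sin\alpha)^{-1/2}$ [Sze75, Theorem 7.3.3]. The off-diagonal row sums of $|P_\ell(\theta_i\cdot\theta_j)|$ are then at most $CL^2(L/\ell)^{1/2}\le1/2$. So the right side is at least $c\ell\|\phi\|_\infty^2$. □

Define the isometry $\iota:\mathcal Y_\ell\to\ker\mathcal A$ by $\iota\phi=r^{-1}f\phi$. Let $S$ be the inverse of $\mathcal A$ on $(\ker\mathcal A)^\perp$, extended by zero. Thus $\|S\|\le\ell^C$.

For $|a|\le L$ we have $V_\ell J_a\perp\ker\mathcal A$. So $u_a^\circ=J_a+SV_\ell J_a$ solves $u_a^\circ=J_a+\Gamma_tV_\ell u_a^\circ$ in $B$. Write $d_k=d_k(\rho)$, and define $U:\mathcal P_L\to L^2(B)$ by
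$$U\phi_a=u_a^\circ/d_{|a|}=r^{-1}u_{|a|}(r)\phi_a.$$
Then $\|U\|\le\ell^C$. We next construct the perturbation that couples the resonance to these fields, and the perturbations that split it.

**Lemma B.4.** *There are real functions $v_0,v[E]\in C_c^\infty(B)$, with $v[E]$ linear in the symmetric operator $E$, such that*
$$\iota^*v[E]\iota=E,\qquad\iota^*v_0\iota=0,\qquad\|\iota^*v_0U\phi\|\ge Q^{-C}\|\phi\|\quad(\phi\in\mathcal P_L).$$
*For $0\le j\le s$ they satisfy $\|v_0\|_{C^j}\le Q^{C(j+1)}$ and $\|v[E]\|_{C^j}\le Q^{C(j+1)}\|E\|$.*

*Proof.* We first find an interval on which $f$ and all the $u_k$ stay away from zero. By (B.1), $\|f'\|\le C\ell$ and $\|f/r\|\le C$. So half of the mass of $f^2$ lies in $[2r_1,\rho]$, for some fixed $r_1>0$. Also $|f(r)-f(r')|\le C\ell|r-r'|^{1/2}$. Hence $f\ge c$ on an interval $I\subset[r_1,\rho]$ of length $\ell^{-3}$.

For $k\le L$ we have $u_k''=(\lambda_kr^{-2}-\kappa^2n_\ell)u_k$. The Wronskian of $j_k,y_k$ and (A.1) give
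$$|u_k'(\rho)+\tau_ku_k(\rho)|=\big|\sqrt\kappa\,\rho\,d_k\,g_k(\kappa\rho)\big|^{-1}\ge c.$$
So the energy $\mathsf E=u_k'^2+(\kappa^2n_\ell+L^2)u_k^2$ satisfies $\mathsf E(\rho)\ge c$. On $[r_1,\rho]$,
$$|\mathsf E'|/\mathsf E\le CL^2(\kappa^2n_\ell+L^2)^{-1/2}+|n_\ell'|/n_\ell.$$
The right side is $O(L)$ in case (I) and $O(1)$ in case (II). Thus $\mathsf E_0=\min_I\mathsf E\ge Q^{-C}$. On $I$ we also have $\mathsf E\le2\mathsf E_0$ and $|u_k''|\le C\ell\sqrt{\mathsf E_0}$.

If $|u_k|\le\ell^{-4}\sqrt{\mathsf E_0}$ somewhere in $I$, it follows that $|u_k'|\ge\frac12\sqrt{\mathsf E_0}$ throughout $I$. The set of such points is therefore an interval of length at most $4\ell^{-4}$. Remove these intervals for $k=0,\dots,L$. What remains contains an interval $I'$ of length $\ell^{-4}$, on which $|u_k|\ge Q^{-C}$ for every $k\le L$.

Let $\chi\ge0$ be a rescaled bump with integral $1$, supported in the interior of $I'$. Put
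$$v[E]=\frac{\chi(r)\,\Theta_E(\theta)}{\int\chi f^2},\qquad v_0=\chi_0(r)\Theta_0(\theta),\qquad\chi_0=f^{-2}(f^2\chi')'.$$
Lemma B.3 (i) gives $\iota^*v[E]\iota=E$. Since $\int\chi_0f^2=0$, we have $\iota^*v_0\iota=0$. Two integrations by parts give
$$w_k:=\int\chi_0fu_k=\int\chi\,(fu_k''-f''u_k)=(\lambda_k-\lambda_\ell)\int\chi fu_k\,r^{-2}.$$
The last integrand has one sign, so $|w_k|\ge Q^{-C}$. Since $\iota^*v_0U\phi_a=w_{|a|}\mathsf p(\Theta_0\phi_a)$, the lower bound follows from Lemma B.3 (ii).

The $C^j$ bounds follow from the scale $\ell^{-4}$ of $\chi$, the differential equation for $f$, the bound $f\ge c$ on $I'$, and Bernstein's inequality on $\mathcal P_{2\ell}$. □

*Proof of Proposition B.1. Step 1: reduction to the resonant modes.* Let $v\in L^\infty(B)$ be real with $\|S\|\|v\|_\infty\le1/2$. Put $V=V_\ell+v$ and $\mathcal T=v(I-Sv)^{-1}$, and suppose that $E=\iota^*\mathcal T\iota$ is invertible. From $\mathcal AS=I-\iota\iota^*$ and $v(I+S\mathcal T)=\mathcal T$ one checks that
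$$(\mathcal A-v)^{-1}=(I+S\mathcal T)\big(S-\iota E^{-1}\iota^*(I+\mathcal TS)\big).\tag{B.3}$$
Consequently $v+v(\mathcal A-v)^{-1}v=\mathcal T-\mathcal T\iota E^{-1}\iota^*\mathcal T$. Since $V$ is supported in $\overline B$, we also have, on $L^2(D)$,
$$(I-\Gamma_tV)^{-1}=I+\Gamma_t\big(V+V(\mathcal A-v)^{-1}V\big).\tag{B.4}$$

For $|a|\le L$, the field $(I-\Gamma_tV)^{-1}J_a$ equals $u_a^\circ+(\mathcal A-v)^{-1}vu_a^\circ$ in $B$. Let $K^\circ_{ab}=\int V_\ell u_a^\circ J_b$, which is symmetric. By (A.3), the matrix
$$\Psi_{ab}=\frac{\mathcal K_t(V)_{ab}-K^\circ_{ab}}{d_{|a|}d_{|b|}},\qquad|a|,|b|\le L,$$
is given by
$$\Psi=U^*\mathcal TU-U^*\mathcal T\iota\,E^{-1}\,\iota^*\mathcal TU.\tag{B.5}$$

Define $M_*$ in the same way as $\Psi$, with $K_*$ in place of $\mathcal K_t(V)$. In both cases $\|J_a\|_{L^2(D)}\le Q^Cd_{|a|}$ for $|a|\le L$, so $\|M_*\|\le Q^C$. Let $\mathcal B$ be the closed Hilbert–Schmidt ball of radius $1$ about $M_*$ in the real symmetric matrices on $\mathcal P_L$.

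*Step 2: choice of the perturbation.* Let $W=\iota^*v_0U$ and $|W|=(W^*W)^{1/2}$. The map $W$ is injective, and $\dim\mathcal Y_\ell\ge2\dim\mathcal P_L$. So we may identify $\mathcal Y_\ell$ isometrically with a sum $\mathcal P_L\oplus\mathcal P_L\oplus\mathcal R$ in which $W=(|W|,0,0)^T$. For $M\in\mathcal B$ set
$$E_M=\begin{pmatrix}0&I&0\\I&|W|^{-1}M|W|^{-1}&0\\0&0&I\end{pmatrix}.$$
Then $-W^*E_M^{-1}W=M$ and $\|E_M\|+\|E_M^{-1}\|\le Q^C$. Define
$$v_M=\epsilon v_0+\epsilon^2v[E_M-\iota^*v_0Sv_0\iota],\qquad F_M=\ln(n_\ell+\kappa^{-2}v_M).$$

The constants $C$ in the exponents below do not depend on $C_1$, which we take large. Lemma B.4 then gives $\|v_M\|_{C^s}\le\ell^{-2}$. Since $\|e^{-\vartheta\psi}\|_{C^s}\le C\vartheta^s$, Lemma B.2 (i) yields $\|F_M-\vartheta\psi\|_{C^s}\le1$. Hence $\|F_M\|_{H^s}\le C\ln L$, and $F_M\in H_0^s(B)$ in case (I).

Let $\|z\|_\infty\le\epsilon^4$. The potential of $e^{F_M+z}$ is $V_\ell+v$, with $\|v-v_M\|_\infty\le\epsilon^3$. Expanding $\mathcal T=v+vSv+\cdots$ and using $\iota^*v_0\iota=0$, we obtain
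$$E=\epsilon^2\big(E_M+O(\epsilon Q^C)\big),\qquad\iota^*\mathcal TU=\epsilon\big(W+O(\epsilon Q^C)\big),\qquad U^*\mathcal TU=O(\epsilon Q^C).$$
So $E$ is invertible. By (B.3) and (B.4), $\mathfrak m(V)\le\epsilon^{-2}Q^C\le\epsilon^{-3}$. In the second term of (B.5) the powers of $\epsilon$ cancel, and
$$\|\Psi(M)-M\|_{\rm HS}\le\epsilon Q^C\le1/2\qquad(M\in\mathcal B).$$

*Step 3: exact matching.* Fix $z$. The continuous map $M\mapsto M_*+M-\Psi(M)$ sends $\mathcal B$ into the concentric ball of radius $1/2$. By Brouwer's theorem it has a fixed point $M_z$ there. At this point $\mathcal K_t(V)_{ab}=(K_*)_{ab}$ for all $|a|,|b|\le L$.

The remaining entries of both matrices are at most $\epsilon^{-3}\|J_a\|_{L^2(D)}\|J_b\|_{L^2(D)}$ in modulus. They contribute at most $\epsilon^{-3}(C/L)^L$ to the Hilbert–Schmidt norm of the difference. By Lemma A.1, the map $M\mapsto\mathcal K_t(V)$ is Lipschitz with constant $C\epsilon^{-6}$. Since $\epsilon^{-1}=e^{O(L)}$, we conclude that
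$$\|\mathcal K_t(V)-K_*\|_{\rm HS}\le L^{-L/2}\qquad\text{whenever }\|M-M_z\|_{\rm HS}\le L^{-L}.$$
This ball lies in $\mathcal B$ and has relative volume at least $L^{-L(L+1)^4}\ge e^{-L^6}$. □
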